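# Distributed Kriging with Anchored Subsets: Full Data Bayes Risk for Any Number of Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kriging (DISK) fits a Gaussian process model to $k$ subsets of a large spatial data set and combines the subset posteriors through their Wasserstein barycenter. Its known convergence rates limit $k$ and require conditions on the eigenfunctions of the covariance function. We remove both requirements by changing only the way the subsets are formed. Each block of a random partition is enlarged by "anchor" locations from a determinantal point process, whose expected number is at most the effective dimension. We prove that the Bayes $L_2$-risk of the resulting DISK posterior is at most a constant times that of the full data posterior. This holds for every bounded covariance function, every design distribution, every square integrable true surface, and every $k\ge2$. The constant depends only on the ratio of the prior variance to the error variance. Minimax rates follow with subsets of the order of the effective dimension, where the original theory needs more than its square. Lower bounds show that neither the subset size nor the overlap can in general be reduced in order.

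## 1. Introduction

Kriging with a Gaussian process (GP) prior at $n$ locations takes $O(n^3)$ operations, which is too many for modern spatial data. Guhaniyogi, Li, Savitsky and Srivastava (2017), henceforth GLSS, proposed a three-step remedy called DISK. The data are divided into $k$ subsets, which may overlap. A posterior distribution is computed on each subset from a likelihood raised to a power. The subset posteriors are then combined by averaging their quantiles.

The two theorems in Section 3.4 of GLSS give the Bayes $L_2$-risk of DISK under a random partition. They have three restrictions. The true surface must belong to the reproducing kernel Hilbert space (RKHS) of the prior. The eigenfunctions of the covariance function must have uniformly bounded moments of order $2r$, with $r>4$ for the stated rates. Finally, $k$ must be small enough that the subset size exceeds the square of the effective dimension. For eigenvalues of order $i^{-2\nu}$, the last restriction needs $\nu>1$. It therefore excludes the exponential covariance function in the plane, for which $\nu=3/4$.

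We keep the second and third steps and add anchor locations to the subsets in the first. Our main contribution is an oracle inequality, free of all three restrictions, that compares each term of the Bayes risk with its full data counterpart (Theorem 3.1). It gives the rates of GLSS, and minimax rates after rescaling the prior, for all $k$ (Theorem 3.2). We also bound the Wasserstein distance between the DISK and full data posteriors for arbitrary fixed designs (Theorem 3.3).

Our second contribution is a pair of lower bounds (Theorem 3.4). The first shows that our subset sizes have the optimal order among all ways of forming subsets. The second shows that the first step has to be changed: no partition into disjoint subsets satisfies the oracle inequality.

### 1.1 Anchored DISK and Existing Methods for Distributed GP Regression

The analysis in GLSS builds on that of Zhang, Duchi and Wainwright (2015) for kernel ridge regression. Guhaniyogi et al. (2022, 2023) obtain the minimax rate by rescaling the prior, a device that we also use, but they retain conditions on the eigenfunctions and on $k$. Szabó and van Zanten (2019) study the white noise model. Hadji, Hesselink and Szabó (2022) allow true surfaces outside the RKHS. They assume uniformly bounded eigenfunctions, and their rates need $k=o(\sqrt n)$. Szabó, Hadji and van der Vaart (2023) obtain adaptive rates with a different method, which splits the spatial domain.

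More is known about the averaged point estimate. For univariate smoothing splines, Shang and Cheng (2017) and Liu, Shang and Cheng (2018) allow $k$ up to $n^{2\nu/(2\nu+1)}$, with a logarithmic loss for random designs. Lin, Guo and Zhou (2017), Mücke and Blanchard (2018), and Lin and Cevher (2020) avoid conditions on the eigenfunctions. For a surface in the RKHS, however, their results allow at most about $n^{1/(2\nu+1)}$ subsets. Unlabeled data (Chang, Lin and Zhou, 2017) and repeated communication (Lin, Wang and Zhou, 2020) relax this limit. Our theorem covers every bounded kernel, and the expected subset size remains $O(n/k)$ up to $k\asymp n^{2\nu/(2\nu+1)}$.

Several of our tools come from earlier work. Dereziński, Liang and Mahoney (2020) identified the law of the union of a Bernoulli sample and a determinantal sample, and bounded the expected posterior covariance under it. Dereziński, Bartan, Pilanci and Mahoney (2020) used a closely related law to obtain unbiased local ridge estimates; their error bounds concern Newton iterations with exact gradients. Schreurs, Fanuel and Suykens (2020) use such unbiasedness for kernel interpolants. Parts (a) and (b) of Lemma S.1 are therefore essentially known. Enlarging local GP fits with shared data appears in Liu, Cai, Wang and Ong (2018), and our exchangeability argument adapts the full data analysis of Mourtada and Rosasco (2022).

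Unbiasedness alone does not bound the risk of an average of $k$ dependent fits. The main step here is to show that the out-of-sample error of an anchored subset fit grows at most linearly in $k$, for an arbitrary true surface, and that averaging removes this factor.

Section 2 describes the model. Section 3 defines the method and states the theorems, and Section 4 discusses their scope. All proofs are in the supplementary material.

## 2. Bayesian inference in the GP-based spatial model

We observe
$$
y_i=w_0(s_i)+\epsilon_i,\qquad \epsilon_i\overset{\text{iid}}{\sim}N(0,\tau^2),\qquad i\in[n]=\{1,\dots,n\},
$$
at locations $s_i$ in a domain $\mathcal D$. The surface has the prior $\mathrm{GP}(0,C)$, with RKHS $\mathbb H$, and we write $C_s=C(s,\cdot)$. As in the theory of GLSS, $C$ and $\tau^2$ are given.

Let $\mathbf C=\{C(s_i,s_l)\}_{i,l}$, $\mathbf c(s)=\{C(s_i,s)\}_i$, and $\mathbf w_0=\{w_0(s_i)\}_i$. The full data posterior of $w(s)$ is $\Pi_s=N\{f(s),v(s)\}$, where
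$$
R=(\mathbf C+\tau^2I)^{-1},\quad a(s)=R\,\mathbf c(s),\quad f(s)=a(s)^T\mathbf y,\quad v(s)=C(s,s)-\mathbf c(s)^TR\,\mathbf c(s).
$$
The leverage of location $i$ is $h_i=(\mathbf CR)_{ii}=v(s_i)/\tau^2$, and $d_n=\sum_ih_i$. We use $|\cdot|$ for the Euclidean norm and for cardinality. The principal submatrix of $\mathbf C$ indexed by $S$ is $\mathbf C_S$, and an empty determinant equals one.

## 3. Distributed Kriging with Anchors

### 3.1 First step: partitioning and anchoring the locations

Let $k\ge2$. Assign each index independently and uniformly to one of the blocks $B_1,\dots,B_k$. Given the locations, draw anchor sets $Z_1,\dots,Z_k$, independently of each other and of the blocks, from the determinantal point process
$$
\Pr(Z_j=z)=\frac{\det(\mathbf C_z/\tau^2)}{\det(I+\mathbf C/\tau^2)},\qquad z\subseteq[n].\tag{1}
$$
The $j$th subset is $S_j=B_j\cup Z_j$, and its size is $m_j$. The responses are not used in this step.

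Location $i$ is an anchor with probability $h_i$, so the observations copied most often are those that the other data can least replace. Section S4 shows how to draw the anchors accurately enough without factorizing $\mathbf C$. For $k\le n$, the cost is within logarithmic factors of that of the second step.

### 3.2 Second step: subset posterior distributions

On each subset we raise the likelihood of $w$ to the power $k$, as in the theory of GLSS. For $S\subseteq[n]$, let $R_S$ be the $n\times n$ matrix that equals $(\mathbf C_S+\tau^2I/k)^{-1}$ on $S\times S$ and zero elsewhere. The subset posterior of $w(s)$ is $N\{f_S(s),v_S(s)\}$, where
$$
a_S(s)=R_S\mathbf c(s),\qquad f_S(s)=a_S(s)^T\mathbf y,\qquad v_S(s)=C(s,s)-\mathbf c(s)^TR_S\mathbf c(s).
$$

### 3.3 Third step: combining the subset posterior distributions

The DISK posterior of $w(s)$ is the Wasserstein barycenter $\overline\Pi_s=N\{\bar f(s),\bar v(s)\}$, where
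$$
\bar a=\frac1k\sum_{j=1}^ka_{S_j},\qquad \bar f=\bar a^T\mathbf y,\qquad \bar v^{1/2}=\frac1k\sum_{j=1}^kv_{S_j}^{1/2}.\tag{2}
$$

### 3.4 Bayes $L_2$-risk: an oracle inequality and convergence rates for every $k$

We make two assumptions.

- **A.1** (Random design) The locations $s_1,\dots,s_n$ and the test location $s^*$ are independent draws from a distribution $\mathbb P_s$, independent of the errors, and $w_0\in L_2(\mathbb P_s)$.
- **A.2** (Bounded kernel) $C$ is measurable, $\mathbb H$ is separable, and $\chi=\sup_sC(s,s)/\tau^2<\infty$.

Every continuous covariance function on a compact subset of Euclidean space satisfies A.2. Let $T$ be the integral operator of $C$ on $L_2(\mathbb P_s)$, whose norm we denote by $\|\cdot\|_2$. Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $T$. We choose the orthonormal eigenfunctions $\phi_i$ so that the functions $\mu_i^{1/2}\phi_i$ are orthonormal in $\mathbb H$. The effective dimension and the approximation error are
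$$
\gamma(\lambda)=\sum_i\frac{\mu_i}{\mu_i+\lambda},\qquad b(\lambda)=\|\lambda(T+\lambda)^{-1}w_0\|_2^2 .
$$

Let $\bar w(s^*)$ be a draw from $\overline\Pi_{s^*}$. The Bayes $L_2$-risk is $\mathcal R_{\rm DISK}=\mathbb E\{\bar w(s^*)-w_0(s^*)\}^2$, with the expectation taken over all sources of randomness. It is the sum of
$$
\text{bias}^2=\mathbb E\{\bar a(s^*)^T\mathbf w_0-w_0(s^*)\}^2,\qquad \text{var}_{\rm mean}=\tau^2\,\mathbb E|\bar a(s^*)|^2,\qquad \text{var}_{\rm post}=\mathbb E\,\bar v(s^*).
$$
The label "full" denotes the same quantities with $(a,v)$ in place of $(\bar a,\bar v)$.

**Theorem 3.1.** *Under A.1 and A.2, for all $n\ge1$ and $k\ge2$,*
$$
\text{bias}^2\le(1+\chi)(1+2\chi)\,\text{bias}^2_{\rm full},\qquad \text{var}_{\rm mean}\le2\,\text{var}_{\rm mean}^{\rm full},\qquad \text{var}_{\rm post}\le\text{var}_{\rm post}^{\rm full}.
$$
*Hence*
$$
\mathcal R_{\rm DISK}\le\max\{2,(1+\chi)(1+2\chi)\}\,\mathcal R_{\rm full}.\tag{3}
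$$
*Moreover, with $\lambda=\tau^2/n$,*
$$
\mathcal R_{\rm DISK}\le(1+\chi)\big\{(1+2\chi)(2+\chi/2)\,b(\lambda)+3\lambda\gamma(\lambda)\big\},\tag{4}
$$
$$
\mathbb E\,m_j\le\frac nk+\gamma(\lambda),\qquad \mathbb E\max_jm_j\le2\Big\{\frac nk+\gamma(\lambda)\Big\}+\log k.\tag{5}
$$

The risk bounds do not involve $k$. The covariance function may depend on $n$, for example through its range parameter. As long as $\chi$ stays bounded, (3) transfers every rate for the full data Bayes risk to DISK. A regression term with bounded predictors $x(s)$ and a $N(0,\Sigma_0)$ prior on its coefficients is covered by adding $x(s)^T\Sigma_0x(s')$ to $C(s,s')$.

We next specialize to the three classes of kernels considered by GLSS.

**Theorem 3.2.** *Under A.1 and A.2, the following hold as $n\to\infty$, uniformly in $k\ge2$.*

*(i) If $C$ has rank $d^*$ and $w_0\in\mathbb H$, then $\mathcal R_{\rm DISK}=O(n^{-1})$ and $\mathbb Em_j\le n/k+d^*$.*

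*(ii) If $\mu_i\le c_1\exp(-c_2i^\kappa)$ for some $c_1,c_2,\kappa>0$ and $w_0\in\mathbb H$, then*
$$
\mathcal R_{\rm DISK}=O\{(\log n)^{1/\kappa}/n\},\qquad \mathbb Em_j\le n/k+\{1+o(1)\}(c_2^{-1}\log n)^{1/\kappa}.
$$

*(iii) Suppose that $\mu_i\le c_1i^{-2\nu}$ with $\nu>1/2$. Let $w_0=\sum_i\theta_i\phi_i$ satisfy $\sum_i\theta_i^2\mu_i^{-\beta/\nu}\le M$ for some $M>0$ and $\beta\in[\nu-1/2,2\nu]$. Then*
$$
\mathcal R_{\rm DISK}=O\big(n^{-\frac{2\nu-1}{2\nu}}\big),\qquad \mathbb Em_j\le n/k+O\big(n^{\frac1{2\nu}}\big).
$$
*If all three steps use $\sigma_n^2C$ in place of $C$, where $\sigma_n^2=n^{(2\nu-2\beta-1)/(2\beta+1)}$, then*
$$
\mathcal R_{\rm DISK}=O\big(n^{-\frac{2\beta}{2\beta+1}}\big),\qquad \mathbb Em_j\le n/k+O\big(n^{\frac1{2\beta+1}}\big).
$$
*The last rate is minimax over this class of surfaces when $\mu_i\asymp i^{-2\nu}$.*

In (iii), $\beta=\nu$ is the RKHS case, and smaller values of $\beta$ allow rougher surfaces. The table lists the smallest subset sizes at which the rates of GLSS are guaranteed. For GLSS we use the most favorable limit, $r\to\infty$, of the conditions in their theorem.

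| Eigenvalues | Risk | Subset size in GLSS | Expected size here |
|---|---|---|---|
| finitely many | $n^{-1}$ | $(\log n)^2$ | $O(1)$ |
| $\exp(-c_2i^\kappa)$ | $(\log n)^{1/\kappa}/n$ | $(\log n)^{2+2/\kappa}$ | $(\log n)^{1/\kappa}$ |
| $i^{-2\nu}$ | $n^{-(2\nu-1)/(2\nu)}$ | $n^{1/\nu}(\log n)^2$, for $\nu>1$ | $n^{1/(2\nu)}$, for $\nu>1/2$ |

A Matérn kernel with smoothness $\nu_0$, on a bounded subset of $\mathbb R^d$ with a bounded design density, satisfies the eigenvalue bound with $\nu=1/2+\nu_0/d$. Thus (iii) covers the whole Matérn family.

### 3.5 Pointwise approximation of the full data posterior

For surfaces in the RKHS, a comparison holds at every location without A.1 or A.2. Let $W_2$ be the Wasserstein distance of order two.

**Theorem 3.3.** *Fix any covariance function, any locations $s_1,\dots,s_n,s$, any $w_0\in\mathbb H$, and any $k\ge2$. With expectations over the errors and the subsets,*
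$$
\mathbb E\int\{u-w_0(s)\}^2\,\overline\Pi_s(du)\le\Big\{1+\tfrac12\max\big(1,\|w_0\|_{\mathbb H}^2/k\big)\Big\}\,\mathbb E\int\{u-w_0(s)\}^2\,\Pi_s(du),\tag{6}
$$
$$
\mathbb E\,W_2^2(\overline\Pi_s,\Pi_s)\le\big(5k+\|w_0\|_{\mathbb H}^2\big)\big(\max_ih_i\big)\,v(s).\tag{7}
$$

Once $k\ge\|w_0\|_{\mathbb H}^2$, distributing the computation multiplies the risk by at most $3/2$. For fixed $C$ and $w_0$, (7) shows that the distance between the two posteriors is negligible relative to the posterior standard deviation whenever $k\max_ih_i\to0$. If the leverages have a common order, this condition is $k=o(n/d_n)$.

### 3.6 Lower bounds for the subset size and the overlap

Now let $S_1,\dots,S_k$ be formed by any rule, which may be random and may use all the training data. Let the subset likelihoods be raised to any positive powers, and combine the subset posteriors by their barycenter. Write $\bar m=k^{-1}\sum_j\mathbb Em_j$. The Bayes risk is always at least $\text{var}_{\rm post}$.

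**Theorem 3.4.** *(i) Suppose that A.1 and A.2 hold and that $\int\phi_i^4\,d\mathbb P_s\le\rho^4$ for all $i$. Then, for every $L$ with $\mu_L>0$,*
$$
\text{var}_{\rm post}\ge\frac{\mu_L\,(L-\bar m)_+^3}{\rho^4L^2}.\tag{8}
$$

*(ii) For each $\nu>1/2$, there are a design distribution, a kernel satisfying A.2 with $\mu_i\propto i^{-2\nu}$, and a constant $c>0$ with the following property. If $\bigcup_jS_j=[n]$ and $\omega=\bar m-n/k$, then*
$$
\text{var}_{\rm post}\ge c\,\big\{1+(n/k)^{1/(2\nu)}+\omega\big\}^{1-2\nu}.\tag{9}
$$

Suppose that the fourth moment condition holds and that the eigenvalue bounds in Theorem 3.2 are sharp up to constants. Then (8) shows that the rates in that theorem require
$$
\bar m\ge d^*-o(1),\qquad \bar m\ge\{1-o(1)\}(c_2^{-1}\log n)^{1/\kappa},\qquad \bar m\gtrsim n^{1/(2\nu)},\tag{10}
$$
respectively, and $\bar m\gtrsim n^{1/(2\beta+1)}$ for the rescaled prior. With $k$ large enough, anchoring attains all of these orders. In the exponential case it also attains the leading constant.

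For disjoint subsets $\omega=0$, and (9) is the rate of a single subset. Hence (3) fails for every partition rule when $k\to\infty$. Recovering the full data rate then requires $\omega\gtrsim n^{1/(2\nu)}$, which is the order of the number of anchors.

## 4. Discussion

With anchored subsets, the accuracy of DISK no longer limits the number of subsets. The remaining constraint is on their size, and it is set by the effective dimension. The proof of Theorem 3.1 uses the combined variance only through $\bar v\le k^{-1}\sum_jv_{S_j}$, so it also applies when variances are averaged in place of standard deviations.

The results have limitations. The covariance parameters are treated as given, and the rescaling in Theorem 3.2(iii) uses the smoothness $\beta$. Drawing anchors requires access to all the locations, and about $d_n$ observations must be copied to each machine. We do not claim that the dependence of (3) on $\chi$ is optimal, and we report no numerical experiments. Extending (3) to priors on the covariance parameters is a natural next problem.

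---

# Supplementary Material

## S1. Proof of Theorems in Section 3.4

We write $\mathbb E_\circ$ and $\text{var}_\circ$ for the expectation and variance over the blocks and anchors, with everything else fixed. Under these operators, $(B,Z,S)$ stands for $(B_1,Z_1,S_1)$. Put $K=\mathbf C/\tau^2$.

### S1.1 Technical lemmas

**Lemma S.1.** *(a) $\Pr(i\in Z)=h_i$, and for $V\subseteq[n]$,*
$$
p(V):=\Pr(S=V)=\pi(V)\frac{\det(I+kK_V)}{\det(I+K)},\qquad \pi(V)=k^{-|V|}(1-1/k)^{n-|V|}.
$$

*(b) $\mathbb E_\circ R_S=R$. Hence $\mathbb E_\circ a_S(s)=a(s)$ and $\mathbb E_\circ v_S(s)=v(s)$.*

*(c) We have*
$$
\mathbb E_\circ\{(R_S-R)(\mathbf C+\tau^2I/k)(R_S-R)\}=(1-1/k)\tau^2R^2 .
$$
*Hence $\mathbb E_\circ(R_S-R)^2\preceq(k-1)R^2$ and $\mathbb E_\circ R_S^2\preceq kR^2$.*

*Proof.* We use the expansion $\det(I+G)=\sum_z\det G_z$, which holds for every square matrix $G$.

(a) The expansion and Cramer's rule give $\Pr(i\notin Z)=\{(I+K)^{-1}\}_{ii}=1-h_i$. The block $B$ contains each index independently with probability $1/k$. Therefore
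$$
p(V)=\sum_{z\subseteq V}\frac{\det K_z}{\det(I+K)}\,k^{-|V|+|z|}(1-1/k)^{n-|V|},
$$
and a second use of the expansion gives the formula.

(b) Since $\sum_{V\supseteq z}\pi(V)=k^{-|z|}$, we have $\sum_V\pi(V)\det(I+kG_V)=\det(I+G)$ for every $n\times n$ matrix $G$. Differentiate at $G=K$ in an arbitrary direction $H$, and divide by $\det(I+K)$. This gives
$$
\sum_Vp(V)\operatorname{tr}\{k(I+kK_V)^{-1}H_V\}=\operatorname{tr}\{(I+K)^{-1}H\}.
$$
The left side is $\tau^2\mathbb E_\circ\operatorname{tr}(R_SH)$ and the right side is $\tau^2\operatorname{tr}(RH)$.

(c) Let $G=\mathbf C+\tau^2I/k=R^{-1}-(1-1/k)\tau^2I$. Then $R_SGR_S=R_S$. By (b), the left side of the identity equals $R-RGR=(1-1/k)\tau^2R^2$. The two inequalities follow from $G\succeq\tau^2I/k$ and (b). ∎

The blocks are dependent, but averaging over them reduces variance almost as much as independent averaging.

**Lemma S.2.** *For every real function $F$ of a pair of subsets of $[n]$,*
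$$
\text{var}_\circ\Big\{\frac1k\sum_{j=1}^kF(B_j,Z_j)\Big\}\le\frac{\text{var}_\circ F(B,Z)}{k-1}.
$$

*Proof.* Let $\sigma_F^2=\text{var}_\circ F(B,Z)$ and $F_0(B)=\mathbb E_\circ\{F(B,Z)\mid B\}$. Put $\xi_i(B)=\{k1(i\in B)-1\}/\sqrt{k-1}$. The products $\xi_V=\prod_{i\in V}\xi_i$ form an orthonormal basis for the functions of $B$. In the Hoeffding expansion $F_0=\sum_V\alpha_V\xi_V$, we have $\sum_{V\ne\emptyset}\alpha_V^2\le\sigma_F^2$.

Let $j\ne l$. An index cannot lie in both blocks, so $\mathbb E_\circ\xi_i(B_j)\xi_i(B_l)=-1/(k-1)$. Distinct indices are assigned independently, and the anchor sets are independent. The covariance of $F(B_j,Z_j)$ and $F(B_l,Z_l)$ is therefore
$$
\sum_{V\ne\emptyset}\alpha_V^2\Big(\frac{-1}{k-1}\Big)^{|V|}\le\frac{\sigma_F^2}{(k-1)^2}.
$$
The variance of the average is at most $\sigma_F^2/k+\sigma_F^2/\{k(k-1)\}=\sigma_F^2/(k-1)$. ∎

**Lemma S.3.** *Under A.1 and A.2, $\mathbb Ed_n\le\gamma(\tau^2/n)$, and (5) holds.*

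*Proof.* Let $\psi(x)=x/(x+\tau^2)$, and let $G=\sum_iC_{s_i}\otimes C_{s_i}$ act on $\mathbb H$. Then $d_n=\operatorname{tr}\psi(G)$, and the positive eigenvalues of $\mathbb EG$ are $n\mu_l$. Take an orthonormal eigenbasis $(u_l)$ of $\mathbb EG$. Two applications of Jensen's inequality give
$$
\mathbb Ed_n\le\sum_l\mathbb E\,\psi(\langle u_l,Gu_l\rangle_{\mathbb H})\le\sum_l\psi(n\mu_l)=\gamma(\tau^2/n).
$$
The first bound in (5) follows from $\mathbb E_\circ m_j\le n/k+d_n$. For the second,
$$
\mathbb E_\circ e^{m_j}\le\Big(1+\frac{e-1}k\Big)^n\frac{\det(I+eK)}{\det(I+K)}\le\exp\{(e-1)(n/k+d_n)\},
$$
and $\mathbb E_\circ\max_jm_j\le\log\sum_j\mathbb E_\circ e^{m_j}$. ∎

### S1.2 Proof of Theorem 3.1

The theorem follows from Lemma S.3 and the three lemmas below. Put $N=n+1$ and $s_N=s^*$. A prime marks an object constructed from all $N$ locations, with the same $k$ and $\tau^2$.

#### S1.2.1 The squared bias

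Define the noise-free residuals
$$
\Delta(s)=w_0(s)-a(s)^T\mathbf w_0,\qquad \Delta_V(s)=w_0(s)-a_V(s)^T\mathbf w_0 .
$$
The function $\Delta_V$ depends only on the locations indexed by $V$, so it is defined for all $V\subseteq[N]$. Let $\Lambda=\mathbb E\,\Delta'(s_N)^2$. The vector $\{\Delta'(s_i)\}_{i\le N}$ equals $\tau^2R'\mathbf w_0'$, so exchangeability gives
$$
\Lambda=N^{-1}\tau^4\,\mathbb E|R'\mathbf w_0'|^2\le\|w_0\|_2^2.\tag{11}
$$

**Lemma S.4.** *$\Lambda\le\text{bias}^2_{\rm full}$ and $\text{bias}^2\le(1+\chi)(1+2\chi)\Lambda$.*

*Proof.* The Gaussian updating formula for one new observation gives, for $V\subseteq[n]$,
$$
\Delta(s_N)=\Big\{1+\frac{v(s_N)}{\tau^2}\Big\}\Delta'(s_N),\qquad \Delta_V(s_N)=\Big\{1+\frac{kv_V(s_N)}{\tau^2}\Big\}\Delta_{V\cup\{N\}}(s_N).\tag{12}
$$
Both $v$ and $v_V$ take values in $[0,\chi\tau^2]$. In particular,
$$
\Lambda\le\text{bias}_{\rm full}^2\le(1+\chi)^2\Lambda.\tag{13}
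$$

We next bound the error of one subset. Taking Schur complements in the two determinants of Lemma S.1(a) gives
$$
p'(V\cup\{N\})=p(V)\,\frac{1+kv_V(s_N)/\tau^2}{k\{1+v(s_N)/\tau^2\}}.
$$
Squaring the second identity in (12) produces two factors $1+kv_V(s_N)/\tau^2$, and the change from $p$ to $p'$ absorbs one of them. Thus
$$
p(V)\Delta_V(s_N)^2\le(1+\chi)(1+k\chi)\,k\,p'(V\cup\{N\})\,\Delta_{V\cup\{N\}}(s_N)^2 .
$$
Let $S'$ have the law $p'$ given the $N$ locations. Summing over $V\subseteq[n]$ and taking expectations, we obtain
$$
\mathbb E\,\Delta_S(s_N)^2\le(1+\chi)(1+k\chi)\,k\,\mathbb E\{1(N\in S')\Delta_{S'}(s_N)^2\}.
$$

The joint law of the locations and $S'$ is invariant under relabeling of $[N]$. Also, the vector $\{1(i\in S')\Delta_{S'}(s_i)\}_{i\le N}$ equals $(\tau^2/k)R'_{S'}\mathbf w_0'$. Lemma S.1(c), applied to the $N$ locations, and (11) now give
$$
k\,\mathbb E\{1(N\in S')\Delta_{S'}(s_N)^2\}=\frac{\tau^4}{kN}\,\mathbb E|R'_{S'}\mathbf w_0'|^2\le\frac{\tau^4}N\,\mathbb E|R'\mathbf w_0'|^2=\Lambda.
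$$
Consequently,
$$
\mathbb E\,\Delta_S(s^*)^2\le(1+\chi)(1+k\chi)\Lambda.\tag{14}
$$

Finally, $\mathbb E_\circ\Delta_S=\Delta$ by Lemma S.1(b). Lemma S.2, (13) and (14) yield
$$
\begin{aligned}
\text{bias}^2=\mathbb E\Big\{\frac1k\sum_j\Delta_{S_j}(s^*)\Big\}^2
&\le\frac{k-2}{k-1}\,\text{bias}^2_{\rm full}+\frac{\mathbb E\,\Delta_S(s^*)^2}{k-1}\\
&\le(1+\chi)\,\frac{(k-2)(1+\chi)+1+k\chi}{k-1}\,\Lambda .
\end{aligned}
$$
The last fraction equals $1+2\chi$. ∎

**Lemma S.5.** *$\Lambda\le(2+\chi/2)\,b(\tau^2/n)$.*

*Proof.* Put $\lambda'=\tau^2/N$, and define the element of $\mathbb H$
$$
\tilde w=\int\{(T+\lambda')^{-1}w_0\}(s)\,C_s\,d\mathbb P_s(s).
$$
The function $u=w_0-\tilde w$ equals $\lambda'(T+\lambda')^{-1}w_0$ almost everywhere. Hence $\|u\|_2^2=b(\lambda')$ and $\lambda'\tilde w=\int u(s)C_s\,d\mathbb P_s(s)$.

Let $\hat\Sigma=N^{-1}\sum_{i\le N}C_{s_i}\otimes C_{s_i}$. The noise-free fit $\hat w=w_0-\Delta'$ solves $(\hat\Sigma+\lambda')\hat w=N^{-1}\sum_iw_0(s_i)C_{s_i}$. Therefore
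$$
(\hat\Sigma+\lambda')(\hat w-\tilde w)=\zeta,\qquad \zeta=\frac1N\sum_{i\le N}u(s_i)C_{s_i}-\lambda'\tilde w .
$$
Here $\zeta$ is an average of independent centered terms, so $\mathbb E\|\zeta\|_{\mathbb H}^2\le\chi\lambda'\|u\|_2^2$. Since $x/(x+\lambda')^2\le1/(4\lambda')$ for $x\ge0$,
$$
\mathbb E\,\frac1N\sum_{i\le N}(\hat w-\tilde w)(s_i)^2=\mathbb E\|\hat\Sigma^{1/2}(\hat\Sigma+\lambda')^{-1}\zeta\|_{\mathbb H}^2\le\frac\chi4\|u\|_2^2 .
$$
Now $\Delta'=u-(\hat w-\tilde w)$ gives $\Lambda\le(2+\chi/2)\,b(\lambda')$, and $b$ is nondecreasing. ∎

#### S1.2.2 The two variance terms

For a fixed $s$, define
$$
g=C_s-\sum_ia_i(s)C_{s_i},\qquad g_S=C_s-\sum_ia_{S,i}(s)C_{s_i}.
$$
Expanding the squared norms and suppressing $s$ gives
$$
v=g(s)=\|g\|_{\mathbb H}^2+\tau^2|a|^2,\qquad v_S=g_S(s)=\|g_S\|_{\mathbb H}^2+\frac{\tau^2}k|a_S|^2.\tag{15}
$$

**Lemma S.6.** *We have $\text{var}_{\rm mean}\le2\,\text{var}_{\rm mean}^{\rm full}$ and $\text{var}_{\rm post}\le\text{var}_{\rm post}^{\rm full}$. Also, with $\lambda=\tau^2/n$,*
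$$
\text{var}_{\rm mean}^{\rm full}\le\text{var}_{\rm post}^{\rm full}\le(1+\chi)\lambda\gamma(\lambda).
$$

*Proof.* Apply Lemma S.2 to each coordinate of $a_S$, and then use Lemma S.1(c):
$$
\mathbb E_\circ|\bar a|^2\le|a|^2+\frac{\mathbb E_\circ|a_S-a|^2}{k-1}\le2|a|^2 .
$$
Next, $\bar v\le k^{-1}\sum_jv_{S_j}$, so $\mathbb E_\circ\bar v\le v$ by Lemma S.1(b). The inequality $\tau^2|a|^2\le v$ follows from (15).

For the last bound, Gaussian updating gives
$$
v(s_N)=\{1+v(s_N)/\tau^2\}\,v'(s_N)\le(1+\chi)\tau^2h_N'.
$$
By exchangeability and Lemma S.3, $\mathbb Eh_N'\le\gamma(\tau^2/N)/N$. The claim follows because $\lambda\gamma(\lambda)$ is nondecreasing in $\lambda$. ∎

### S1.3 Proof of Theorem 3.2

If $w_0=\sum_i\theta_i\phi_i$ and $0\le t\le2$, then
$$
b(\lambda)=\sum_i\theta_i^2\Big(\frac\lambda{\lambda+\mu_i}\Big)^2\le\lambda^t\sum_i\theta_i^2\mu_i^{-t}.
$$
In particular, $b(\lambda)\le\lambda\|w_0\|_{\mathbb H}^2$ for $w_0\in\mathbb H$. For every integer $D\ge0$, we also have $\gamma(\lambda)\le D+\lambda^{-1}\sum_{i>D}\mu_i$. We insert these bounds in (4) and (5).

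(i) Here $\gamma(\lambda)\le d^*$.

(ii) Fix $\delta>0$ and take $D=\lceil\{(1+\delta)c_2^{-1}\log n\}^{1/\kappa}\rceil$. An integral comparison gives $\sum_{i>D}\mu_i\le n^{-1-\delta+o(1)}$. Thus $\gamma(\tau^2/n)\le D+o(1)$, and $\delta$ is arbitrary.

(iii) Taking $D=\lceil\lambda^{-1/(2\nu)}\rceil$ gives $\gamma(\lambda)=O(\lambda^{-1/(2\nu)})$ as $\lambda\to0$. Also $b(\lambda)\le M\lambda^{\beta/\nu}$. The first claim follows from $\beta/\nu\ge(2\nu-1)/(2\nu)$.

Rescaling does not increase $\chi$, because $\sigma_n^2\le1$. It replaces the arguments of $b$ and $\gamma$ by $\lambda_n=\tau^2/(n\sigma_n^2)=\tau^2n^{-2\nu/(2\beta+1)}$. Hence $\gamma(\lambda_n)=O(n^{1/(2\beta+1)})$, and the risk is $O\{b(\lambda_n)+\gamma(\lambda_n)/n\}=O(n^{-2\beta/(2\beta+1)})$.

The minimax lower bound is standard. Let $D=\lfloor n^{1/(2\beta+1)}\rfloor$, and consider the surfaces $\delta n^{-1/2}\sum_{i\le D}\pm\phi_i$. If $\mu_i\asymp i^{-2\nu}$, they belong to the class for a small fixed $\delta>0$. Changing one sign gives a Kullback–Leibler divergence of $2\delta^2/\tau^2$ between the laws of the data. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator has maximum risk at least a constant times $D/n$. ∎

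## S2. Proof of Theorem 3.3

We suppress $s$. The reproducing property gives $(a_S-a)^T\mathbf w_0=\langle g-g_S,w_0\rangle_{\mathbb H}$. By Lemma S.2,
$$
\mathbb E(\bar f-f)^2\le\frac{\|w_0\|_{\mathbb H}^2}{k-1}\,\mathbb E_\circ\|g_S-g\|_{\mathbb H}^2+\tau^2\,\mathbb E_\circ|\bar a-a|^2.\tag{16}
$$

**Proof of (6).** Multiplying the identity in Lemma S.1(c) by $\mathbf c(s)$ on both sides gives
$$
\mathbb E_\circ\|g_S-g\|_{\mathbb H}^2+\frac{\tau^2}k\,\mathbb E_\circ|a_S-a|^2=(1-1/k)\tau^2|a|^2 .
$$
Together with (16) and Lemma S.2, this yields
$$
\mathbb E(\bar f-f)^2\le\max(1,\|w_0\|_{\mathbb H}^2/k)\,\tau^2|a|^2 .
$$
Since $\mathbb E_\circ\bar f=f$ and $\mathbb E_\circ\bar v\le v$, the DISK risk at $s$ exceeds the full data risk by at most $\mathbb E(\bar f-f)^2$. By (15), the full data risk is at least $\tau^2|a|^2+v\ge2\tau^2|a|^2$. This proves (6).

**Proof of (7).** Equip $\mathbb H$ with the inner product
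$$
\langle u_1,u_2\rangle_S=\langle u_1,u_2\rangle_{\mathbb H}+\frac k{\tau^2}\sum_{i\in S}u_1(s_i)u_2(s_i).
$$
The definitions of $a$ and $a_S$ give $g(s_i)=\tau^2a_i$ for all $i$, and $g_S(s_i)=\tau^2a_{S,i}/k$ for $i\in S$. Hence $\langle g_S,u\rangle_S=u(s)$ for all $u\in\mathbb H$. In particular, $\|g_S\|_S^2=v_S$ and $\langle g_S,g\rangle_S=v$.

Since $k\Pr(i\in S)=1+(k-1)h_i$, (15) gives
$$
\mathbb E_\circ\|g\|_S^2=v+\eta,\qquad \eta=(k-1)\tau^2\sum_ih_ia_i^2 .
$$
Thus $\mathbb E_\circ\|g_S-g\|_S^2=v-2v+(v+\eta)=\eta$. Written out, this is
$$
\mathbb E_\circ\|g_S-g\|_{\mathbb H}^2+\frac{\tau^2}k\,\mathbb E_\circ\sum_{i\in S}(a_{S,i}-ka_i)^2=\eta.\tag{17}
$$

*The means.* Let $F_i(B,Z)=a_{S,i}-ka_i1(i\in B)$, which has mean zero. Each index lies in exactly one block, so $k^{-1}\sum_jF_i(B_j,Z_j)=\bar a_i-a_i$. Write
$$
F_i=(a_{S,i}-ka_i)1(i\in S)+ka_i1(i\in S\setminus B),
$$
and note that $k^2\Pr(i\in S\setminus B)=k(k-1)h_i$. By (17), $\tau^2\sum_i\mathbb E_\circ F_i^2\le2k\eta+2k\eta$. Lemma S.2, (16) and (17) now give
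$$
\mathbb E(\bar f-f)^2\le\frac{\|w_0\|_{\mathbb H}^2+4k}{k-1}\,\eta .
$$

*The standard deviations.* If $v=0$, then $v_S=0$ almost surely and this term vanishes. Otherwise, the Cauchy–Schwarz inequality gives $v\le v_S^{1/2}\|g\|_S$, and Jensen's inequality gives $\mathbb E_\circ v_S^{1/2}\ge v/(v+\eta)^{1/2}$. Hence
$$
\mathbb E_\circ(\bar v^{1/2}-v^{1/2})^2\le\mathbb E_\circ(v_S^{1/2}-v^{1/2})^2\le2v\{1-(1+\eta/v)^{-1/2}\}\le\eta .
$$

For univariate normal distributions, $W_2^2=(\bar f-f)^2+(\bar v^{1/2}-v^{1/2})^2$. Adding the two bounds and using $\eta\le(k-1)v\max_ih_i$ proves (7). ∎

## S3. Proof of Theorem 3.4

(i) Fix a subset $S$. Let $\Phi=(\phi_1,\dots,\phi_L)^T$, and let $P$ be the projection of $\mathbb R^L$ onto the orthogonal complement of $\{\Phi(s_i):i\in S\}$. The second identity in (15) holds with any positive power in place of $k$. By that identity and Bessel's inequality,
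$$
v_S(s)\ge\|g_S\|_{\mathbb H}^2\ge\sum_{l\le L}\mu_l\Big\{\phi_l(s)-\sum_{i\in S}a_{S,i}(s)\phi_l(s_i)\Big\}^2\ge\mu_LX(s)^2,
$$
where $X(s)=|P\Phi(s)|$.

With integrals taken under $\mathbb P_s$, we have $\int X^2=\operatorname{rank}P\ge(L-|S|)_+$ and $\int X^4\le\int|\Phi|^4\le L^2\rho^4$. Hölder's inequality gives $\int X^2\le(\int X)^{2/3}(\int X^4)^{1/3}$, so
$$
\int v_S^{1/2}\,d\mathbb P_s\ge\frac{\mu_L^{1/2}(L-|S|)_+^{3/2}}{\rho^2L}.
$$
The right side is convex in $|S|$. Average over the subsets, take expectations, and use $\mathbb E\,\bar v(s^*)\ge\{\mathbb E\,\bar v(s^*)^{1/2}\}^2$. This proves (8).

To obtain (10), we choose $L$ as follows.

- For finite rank, take $L=d^*$.
- For exponential decay, take $L=\lceil\bar m\rceil+1$. A risk of $n^{-1+o(1)}$ then requires $c_2L^\kappa+2\log L\ge\{1-o(1)\}\log n$.
- For polynomial decay, take $L=\lfloor2\bar m\rfloor+1$. This gives $\text{var}_{\rm post}\gtrsim(1+\bar m)^{1-2\nu}$. Rescaling multiplies the bound by $\sigma_n^2$, and $n^{-2\beta/(2\beta+1)}=\sigma_n^2\,n^{(1-2\nu)/(2\beta+1)}$.

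(ii) Let $\mathbb P_s$ be uniform on $[0,1)$. Split this set into intervals $I_1,I_2,\dots$ of lengths $\mu_l\propto l^{-2\nu}$. Let $C(s,s')=1$ if $s$ and $s'$ lie in the same interval, and $C(s,s')=0$ otherwise. This kernel satisfies A.2 and has eigenvalues $\mu_l$.

Let $u_l$ be the fraction of the subsets that contain a location in $I_l$. Any other subset has posterior variance one on $I_l$, so $\bar v\ge(1-u_l)^2$ there. Every index belongs to at least one subset, and hence
$$
k\sum_{l=L+1}^{2L}u_l\le\big|\{i:s_i\in I_{L+1}\cup\dots\cup I_{2L}\}\big|+\sum_jm_j-n .
$$
Thus $\sum_{l=L+1}^{2L}\mathbb Eu_l\le Ln\mu_L/k+\omega$. Choose the smallest positive integer $L$ with $n\mu_L/k\le1/4$ and $L\ge4\omega$. The sum is then at most $L/2$, and Jensen's inequality gives
$$
\text{var}_{\rm post}\ge\mu_{2L}\sum_{l=L+1}^{2L}\mathbb E(1-u_l)^2\ge L\mu_{2L}/4 .
$$
Since $L\lesssim1+(n/k)^{1/(2\nu)}+\omega$, (9) follows. ∎

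## S4. Sampling the anchors

This section checks that the first step is affordable. The sampler follows the intermediate sampling methods of Dereziński, Calandriello and Valko (2019) and Anari, Liu and Vuong (2022), and is a form of the field dynamics of Chen, Feng, Yin and Zhang (2021). We claim no novelty for it and include a proof for completeness.

Let $t=8\log(8n)$. Take numbers $q_i\in(0,1]$ with $q_i\ge\min(1,th_i)$, and put $Q=\sum_iq_i$. For $V\subseteq[n]$, let $\mathcal L_V$ be the determinantal law on subsets $z\subseteq V$ with probabilities proportional to $\det(K_z)\prod_{i\in z}q_i^{-1}$. Starting from $Z=\emptyset$, repeat two steps.

1. Draw a set $U$ that contains each $i$ independently with probability $q_i$.
2. Replace $Z$ by a draw from $\mathcal L_{Z\cup U}$.

**Proposition S.1.** *After $J$ iterations, the law of $Z$ is within total variation distance $d_n2^{-J}$ of (1).*

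*Proof.* If $Z$ has the law (1), then its conditional law given $Z\cup U=V$ is $\mathcal L_V$. Hence (1) is stationary. Let $\operatorname{dist}$ be the transport distance between laws of sets, with the size of the symmetric difference as cost. It dominates the total variation distance, and the initial distance from (1) is $d_n$. It suffices to show that one iteration contracts this distance by a factor $1/2$.

Write $K_{il}=x_i^Tx_l$ with $x_i\in\mathbb R^n$, and put
$$
A=I+\sum_{i\le n}x_ix_i^T,\qquad A(V)=I+\sum_{i\in V}q_i^{-1}x_ix_i^T .
$$
Then $h_i=x_i^TA^{-1}x_i$. Under $\mathcal L_V$, an index $i\in V$ is included with probability $q_i^{-1}x_i^TA(V)^{-1}x_i$. The expected size is $\operatorname{tr}\{I-A(V)^{-1}\}$, which increases with $V$.

Let $V_1\subseteq V$ and $Y\sim\mathcal L_V$. Conditioning on $Y\subseteq V_1$ gives $\mathcal L_{V_1}$. Determinantal laws with symmetric kernels are negatively associated: increasing functions of disjoint sets of coordinates have nonpositive covariance (Lyons, 2003, Section 8). Hence $\mathcal L_{V_1}$ stochastically dominates the law of $Y\cap V_1$. By Strassen's theorem, there is a coupling with $Y_1\sim\mathcal L_{V_1}$ and $Y\cap V_1\subseteq Y_1$. It follows that
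$$
\operatorname{dist}(\mathcal L_V,\mathcal L_{V_1})\le2\,\mathbb E|Y\setminus V_1|+\mathbb E|Y_1|-\mathbb E|Y|\le2\,\mathbb E|Y\setminus V_1| .
$$

Now update two states $z_1,z_2$ with the same $U$. The triangle inequality through $V=z_1\cup z_2\cup U$, together with $A(V)\succeq A(U)$, gives
$$
\operatorname{dist}(\mathcal L_{z_1\cup U},\mathcal L_{z_2\cup U})\le2\sum_{i\in(z_1\triangle z_2)\setminus U}\min\{1,q_i^{-1}x_i^TA(U)^{-1}x_i\}.\tag{18}
$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If independent positive semidefinite $n\times n$ matrices have norms at most $1/t$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $ne^{-t/8}$. This applies to $A^{-1/2}A(U)A^{-1/2}$ once its nonrandom terms are split into small pieces. So $A(U)\succeq A/2$ with probability at least $7/8$.

An index outside $U$ has $q_i<1$ and hence $q_i\ge th_i$. On the event $A(U)\succeq A/2$, each summand in (18) is therefore at most $2/t\le1/8$. The right side of (18) thus has expectation at most $2(1/8+1/8)|z_1\triangle z_2|$, which is the required contraction. ∎

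**Effect on the risk.** For any subset, (15) gives $|a_S|^2\le k\chi$. Given the locations and any choice of subsets, the Bayes risk is therefore at most
$$
2k\chi(|\mathbf w_0|^2+n\tau^2)+2\|w_0\|_2^2+\chi\tau^2 ,
$$
whose expectation is $O(kn)$. Replacing exact anchors by $k$ independent runs of the chain changes the risk by $O(k^2n^22^{-J})$. For $k\le n$ and $J=\lceil6\log_2n\rceil$, this is $O(n^{-2})$, so the rates in Theorem 3.2 are unaffected.

**Cost.** With probability at least $1-\delta$, the recursive algorithm of Musco and Musco (2017) yields all the $h_i$ up to constant factors in $n(1+d_n)^2\operatorname{polylog}(n/\delta)$ operations. We can thus take $Q=O(1+td_n)$. With $\delta=n^{-4}$, the failure event adds $O(n^{-2})$ to the risk, by the bound above.

A draw from $\mathcal L_V$ costs $O(|V|^3)$ operations (Hough, Krishnapur, Peres and Virág, 2006). Every set $V$ that occurs lies in the union of the sets $U$ drawn so far, so $\mathbb E|V|^3=O\{(1+JQ)^3\}$. Each $U$ can be generated in $O\{(1+|U|)\log n\}$ operations by binary search for its next element in a precomputed table.

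On the success event, the total expected cost is therefore $\{n(1+d_n)^2+k(1+d_n)^3\}\operatorname{polylog}n$. For $k\le n$, this exceeds the cost $k(n/k+d_n)^3$ of the subset fits by at most logarithmic factors.
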